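# Linear Interpolators for Fields of Bounded Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

A discretization invariant network observes a field at $N$ points, and its error guarantee is proportional to the field's Hardy–Krause variation. This variation may grow whenever a layer turns samples back into a field. Nonlinear interpolation avoids all growth, and we ask how much is forced on a linear layer. In every dimension $d\ge3$ we construct point sets on which every linear interpolator inflates the variation by $c\sqrt N/\log^3N$. This matches, up to the logarithm, a bound valid for arbitrary normed spaces. In the plane we obtain $cN^{1/3}$. Hence Hardy–Krause variation admits no linear Whitney extension theorem for $d\ge2$. Standard discretizations also suffer: on planar Sobol' nets the optimal inflation is $\exp\Theta(\sqrt{\log N})$. Adjoining copies of the net with flipped digits reduces the inflation to a power of $\log N$, at a polylogarithmic cost in discrepancy.

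## 1 Introduction

Wang & Golland (2023) introduced DI-Nets, whose layers integrate a field $f$ by averaging over a discretization $X$. The Koksma–Hlawka inequality bounds the error of such an average by variation times discrepancy. For this bound to remain useful in later layers, intermediate fields must have controlled variation.

Their framework also passes from samples back to fields. The proof of their universality theorem selects, by the axiom of choice, an interpolant that stays within a variation budget, and leaves the specification of this interpolator open. Their architectures upsample with nearest neighbors or kernels, and these operations are linear in the sampled values. We therefore ask: **can a linear interpolator preserve the variation budget, and how does the answer depend on the discretization?**

Let $\lambda(X)$ be the smallest worst-case inflation achieved by a linear interpolator on $X$. The first row below is elementary, and the upper bound $\sqrt N$ follows from a classical theorem. The other bounds are the results of this paper.

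| Discretization with $N$ points | $\lambda(X)$ |
|---|---|
| Product grid, or any set in $d=1$ | $1$ |
| Sobol' net with digit flips | $O(\log^{4d-2}N)$ |
| Sobol' net, $d=2$ | $\exp\Theta(\sqrt{\log N})$ |
| Worst case, $d=2$ | between $cN^{1/3}$ and $\sqrt N$ |
| Worst case, $d\ge3$ | between $c\sqrt N/\log^3N$ and $\sqrt N$ |

The lower bounds cover all linear layers, including nonlocal ones whose weights are learned for the given point set.

**Summary of contributions:** we determine the worst-case exponent of linear interpolation in every dimension $d\ge3$ and prove a polynomial lower bound in the plane. We show that Sobol' and Halton points force more than polylogarithmic inflation. We then give an explicit discretization that is within logarithmic factors of optimal for both integration and interpolation.

## 2 Related Work

**Linear extension operators.** For $C^m(\mathbb R^d)$, there are linear interpolators on all finite sets with uniformly bounded norm (Fefferman, 2005). The same holds for Sobolev spaces with $p>d$ (Fefferman et al., 2014), and a recent preprint treats second-order spaces in the plane for $1<p<2$ (arXiv:2612.16956). In the other direction, Peetre (1979) showed that the trace of $W^{1,1}$ on a hyperplane has no bounded linear right inverse. Chikalov (2026) proves related obstructions for Besov spaces on metric measure spaces. These obstructions concern infinite-dimensional trace spaces. For Hardy–Krause variation on finite sets, we know of no earlier result showing even that $\lambda(X)$ is unbounded.

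**Hardy–Krause variation.** Functions of bounded variation correspond to signed measures (Aistleitner & Dick, 2015), which turns fitting under a variation constraint into an $\ell_1$ problem (Fang et al., 2021). Proposition 3.2 combines this viewpoint with the standard duality between extensions and projections.

**Sources of our techniques.** The telescoping of normalized traces in Section 4 comes from the counterexamples to the approximation problem of Enflo (1973) and Davie (1973). Our encoding of linear systems by sums over planes is related to the universality theorem of De Loera & Onn (2006). Here the encoding must also control every box and enforce different equations with different accuracies. The digit flips in Section 5 sample mixed differences, as in multi-index Monte Carlo (Haji-Ali et al., 2016). Käßemodel et al. (2026) and Dũng (2026) use digital nets to estimate Haar and spline coefficients, obtaining optimal $L_p$ recovery for $1<p<\infty$.

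## 3 Interpolation under a Variation Budget

Fields are real functions on $[0,1]^d$, and a discretization is a set $X\subset[0,1)^d$ of $N$ points. Write $\pi f=f|_X$, and let $D(X)$ be the discrepancy with respect to axis-parallel boxes. Unless stated otherwise, constants $c,C>0$ depend only on $d$.

Call $u_a=\mathbf 1_{[0,a]}$ a *corner*. On a finite product grid $G$ containing $\mathbf 1=(1,\dots,1)$, every field has a unique expansion $f|_G=\sum_{a\in G}c_a(f)\,u_a|_G$, whose coefficients are mixed differences. The Hardy–Krause norm is
$$\|f\|=|f(\mathbf 1)|+V_{HK}(f)=\sup_G\sum_{a\in G}|c_a(f)|.$$
A corner has norm 1. The indicator of any box, including a degenerate one, has norm at most $2^d$.

**Definition 3.1.** An *interpolator* on $X$ is a map $\mathcal E$ from $\mathbb R^X$ to fields with $\pi\mathcal Eg=g$. Its *inflation* is $\sup_{0<\|f\|<\infty}\|\mathcal E\pi f\|/\|f\|$. The least inflation of a linear interpolator is $\lambda(X)$.

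Fix the smallest product grid $G\supset X\cup\{\mathbf 1\}$. Define the surjection $S:\ell_1(G)\to\mathbb R^X$ by $Sc=\sum_ac_a\pi u_a$.

**Proposition 3.2.**

1. Some interpolator, possibly nonlinear, has inflation 1.
2. $\lambda(X)=\min\{\|WS\|_{1\to1}:SW=I\}\le\sqrt N$. Product grids have $\lambda(X)=1$.
3. If a linear map $A$ satisfies $\|A\pi u\|\le\alpha$ and $\sum_{x\in X}|A\pi u(x)-u(x)|\le\beta$ for all corners $u$, then $\lambda(X)\le\alpha+2^d\beta$.

*Proof.* The unit ball of fields and the unit ball of $\ell_1(G)$ have the same image in $\mathbb R^X$. For part 1, output $\sum_ac_au_a$, where $c$ minimizes $\|c\|_1$ subject to $Sc=g$.

A right inverse $W$ gives the interpolator $\sum_a(Wg)_au_a$, and a linear interpolator gives the right inverse $Wg=c(\mathcal Eg)$. Neither passage increases the relevant norm. The operators $(WS)^\top$ are exactly the projections of $\ell_\infty(G)$ onto the range of $S^\top$. Every $N$-dimensional subspace of a normed space admits a projection of norm at most $\sqrt N$ (Kadec & Snobar, 1971). On a product grid, expand in the corners with $a\in X$. Every corner restricts to one of these or to zero, so the inflation is 1.

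For part 3, correct $A$ at each sample with the indicator of that point. By the first sentence, it suffices to test a linear interpolator on corners. ∎

Thus $\lambda(X)$ depends only on the subsets of $X$ cut out by corners, and strictly increasing changes of the coordinates preserve it. Restricting to smooth fields also preserves it, since each corner can be replaced by a product of smooth monotone ramps with the same values on $G$. By part 3, our lower bounds extend to linear layers whose mean error on the samples is much smaller than $\lambda(X)\|f\|/N$.

## 4 Limits of Linear Interpolators

The bound $\sqrt N$ uses nothing about boxes or about the dimension. Nevertheless it is nearly attained in the cube.

**Theorem 4.1.** For all large $N$ there is a discretization $X\subset[0,1)^d$ with at most $N$ points and
$$\lambda(X)\ge\begin{cases}cN^{1/3},&d=2,\\ c\sqrt N/\log^3N,&d\ge3.\end{cases}$$
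As a corollary, for each $d\ge2$ there is a countable compact set whose traces admit no bounded linear extension operator for the Hardy–Krause norm.

The proof passes through a problem about sparse equations.

**Definition 4.2.** A *weighted system* is an integer matrix $H$ without zero rows or columns, with a power of two $K_e$ for each equation $e$ and $K_v$ for each variable $v$. We call these numbers *scales*. The system is *$s$-sparse* if all rows and columns have $\ell_1$ norm at most $s$, and $1/s\le K_e/K_v\le s$ whenever $H_{ev}\ne0$. A *$\Lambda$-repair* is a linear map $T$ that fixes $\ker H$ pointwise and satisfies
$$\|Tz\|_\infty\le\Lambda\|z\|_\infty,\qquad |(HTz)_e|\le\frac{\Lambda}{K_e}\|z\|_\infty\quad\text{for all }z,e.$$

**Lemma 4.3.** There is an absolute constant $s$ with the following property. For $r\ge1$ and $\theta\in\{2/5,1/2\}$, there is an $s$-sparse system with levels $i=0,\dots,r$, where level $i$ has at most $C(i+1)2^i$ variables of scale $K_i=2^{\lceil\theta(r-i)\rceil}$, such that every $\Lambda$-repair satisfies
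$$1\le C\Lambda\sum_{i=0}^r\frac{i+1}{2^{i/2}K_i}.\tag{1}$$

**Lemma 4.4.** Let $(d,p)=(3,2)$ or $(2,3)$. For every $s$-sparse system there is $X\subset[0,1)^d$ with $|X|\le C_s\sum_vK_v^p$ such that the system has a $C_s\lambda(X)$-repair.

The complete argument is in Appendix A. In outline:

1. Store two copies of a vector in $\bigoplus_{i\le r}\mathbb R^{2^i}$, in bases whose mutual inner products are small. Connect the copies by chains of sparse equations.
2. Erase the right half of a solution and apply a repair. Let $\tau_i$ be the normalized trace, on level $i$, of the map that returns the difference between the two repaired copies.
3. A bounded repair moves little information between the two bases in high dimension, so $\tau_r\approx1$. A very accurate equation at level 0 forces $\tau_0\approx0$.
4. The chains force $\tau_i\approx\tau_{i+1}$, which yields (1).
5. Realize each variable by clouds of points and each equation by a union of boxes, so that solutions become signed measures with small mass on every corner. The adjoint of an interpolator then produces a repair.

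## 5 Design of Discretizations

### 5.1 Standard quasi-Monte Carlo points

Fix integers $p,q\ge2$ and $\sigma\in(0,1]$. Call $X$ *separated* if it has at most one point in each box $I\times J\times[0,1)^{d-2}$ of volume at most $\sigma/N$, where $I$ is a $p$-adic interval and $J$ is a $q$-adic interval.

Initial segments of the Sobol' sequence are separated with $(p,q,\sigma)=(2,2,1/2)$, because its first two coordinates form a $(0,2)$-sequence. Scrambling preserves this property. Initial segments of the Halton sequence are separated with $(2,3,1)$, by the Chinese remainder theorem. See Niederreiter (1992) for these constructions.

**Theorem 5.1.** For fixed $d\ge2$ and $p,q,\sigma$, every separated set satisfies
$$\lambda(X)\ge2^{(1/2-o(1))\sqrt{\log_2N}}.$$

This covers both the scrambled Sobol' and the "shrunk" discretizations of Wang & Golland, since the latter is an increasing change of coordinates. In the plane the bound is sharp up to the constant in the exponent.

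**Theorem 5.2.** The first $N=2^n$ Sobol' points, scrambled or not, satisfy $\lambda(X)\le\exp\big(C(\log N)^{1-1/d}\big)$.

### 5.2 Digit flips

Theorem 5.1 exploits the fact that no two samples share a thin box. We can remove this feature deliberately.

Let $X_0$ be the first $2^n$ Sobol' points, with digits after the $n$th altered so that different points have different tails. Let $\varphi_{j,s}$ flip binary digit $s$ of coordinate $j$, and let $\varphi_{j,0}$ be the identity. Put
$$X=\bigcup_{s\in\{0,\dots,n\}^d}\varphi_{1,s_1}\cdots\varphi_{d,s_d}(X_0),\qquad N=(n+1)^d2^n.$$

**Theorem 5.3.** This set satisfies $D(X)\le C(\log N)^{2d-1}/N$ and $\lambda(X)\le C(\log N)^{4d-2}$.

Appendix B proves all three theorems. The interpolators in the two upper bounds are explicit.

## 6 Future Directions

**The planar exponent.** We have not determined the worst case for $d=2$. Our encoding spends $K^3$ points on a variable of scale $K$ in the plane and $K^2$ in the cube. We do not know whether this difference is intrinsic.

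**Nets in higher dimensions.** Theorems 5.1 and 5.2 leave a gap for $d\ge3$. It is also open whether polylogarithmic inflation is compatible with discrepancy $O(\log^{d-1}N/N)$.

## 7 Conclusion

An interpolator that respects a variation budget always exists and can be computed by linear programming. Requiring it to be linear can cost almost $\sqrt N$, and costs more than any power of $\log N$ on Sobol' and Halton points. A network that both integrates and upsamples linearly can keep both losses polylogarithmic by adding digit flips to its discretization.

# Appendix

Appendix A constructs the worst-case discretizations. Appendix B treats quasi-Monte Carlo points.

## A Proofs for Section 4

### A.1 Proof of Lemma 4.3 (a system that is hard to repair)

**Bases.** There are 33 orthonormal bases of $\mathbb R^{64}$ such that vectors from different bases have inner product $\pm1/8$ (Calderbank et al., 1997). Take ten of them, named by the letters $L,R,1,\dots,8$, and rotate so that $L$ is the standard basis.

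Let $\mathcal D_i=(\mathbb R^2)^{\otimes i}$ and $\mathcal H=\bigoplus_{i=0}^r\mathcal D_i$, with orthogonal projections $\Pi_i$. Put $k_i=\lfloor i/6\rfloor$. A word $\omega$ of length $k_i$ defines a product basis $\mathcal B_i(\omega)$ of $\mathcal D_i$: use the named bases on successive groups of six factors, and the standard basis on the remaining factors. These bases have three properties.

- **(a)** If two words differ in one position, their change of basis has 64 nonzero entries per row and column, each equal to $\pm1/8$.
- **(b)** If two words agree in at most one position, all inner products between their bases have absolute value at most $8^{1-k_i}\le C2^{-i/2}$.
- **(c)** If $\xi\in\mathcal B_i(\omega)$ and $\epsilon$ is a standard basis vector of $\mathbb R^2$, then $\xi\otimes\epsilon$ lies in $\mathcal B_{i+1}(\omega)$, or in $\mathcal B_{i+1}(\omega L)$ when $6\mid i+1$.

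**Wires.** A *wire* is a triple $w=(i,\epsilon,\eta)$ with $0\le i<r$, with $\epsilon$ as in (c), and with $\eta=\pm1$. Define $J_w,\bar J_w:\mathcal D_i\to\mathcal H$ by
$$J_w\xi=\xi+\eta\,\xi\otimes\epsilon,\qquad\bar J_w\xi=\xi-\eta\,\xi\otimes\epsilon.$$
Direct calculation gives
$$J_w^\top\bar J_w=0,\qquad\sum_{w\text{ at level }i}\bar J_wJ_w^\top=4\Pi_i-2\Pi_{i+1}.\tag{2}$$

Give $w$ a color $\gamma\in\{1,\dots,8\}$ that encodes $(i\bmod2,\epsilon,\eta)$. Distinct wires on equal or adjacent levels then have distinct colors. Choose words $\omega_0,\dots,\omega_{2k_i}$ that pass from $L\cdots L$ to $\gamma\cdots\gamma$ and then to $R\cdots R$, one letter at a time.

**The system.** The variables are the coordinates of the following unknown vectors:

- $a^L\in\mathcal H$, in the bases $\mathcal B_i(L\cdots L)$;
- $a^R\in\mathcal H$, in the bases $\mathcal B_i(R\cdots R)$;
- $b_{w,j}\in\mathcal D_i$ for each wire $w$ and $0\le j\le2k_i$, in the basis $\mathcal B_i(\omega_j)$.

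The equations are $\Pi_0a^L=\Pi_0a^R$ and, for each wire,
$$J_w^\top a^L=b_{w,0}=b_{w,1}=\dots=b_{w,2k_i}=J_w^\top a^R.\tag{3}$$
Write each equality of (3) in the basis of the last $b$ that occurs in it. Coordinates in $\mathcal D_i$ and equations of a level-$i$ wire receive scale $K_i$. The remaining equation receives scale $K_0$. By (a) and (c), multiplying the equations by 8 gives an $s$-sparse system with $s$ absolute. Level $i$ has at most $C(i+1)2^i$ variables.

For $h\in\mathcal H$, let $z^h$ be the solution $a^L=a^R=h$, $b_{w,j}=J_w^\top h$. Call the coordinates of $a^L$, and of $b_{w,j}$ with $j\le k_i$, *left* variables. Call the others *right* variables. Split $z^h=z^h_{\rm left}+z^h_{\rm right}$ accordingly. Given a $\Lambda$-repair $T$, set
$$y^h=Tz^h_{\rm left}=z^h-Tz^h_{\rm right}.\tag{4}$$
Since $Hz^h=0$,
$$|(Hy^h)_e|\le\frac\Lambda{K_e}\min\big(\|z^h_{\rm left}\|_\infty,\|z^h_{\rm right}\|_\infty\big).\tag{5}$$
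Write $A_Lh$, $A_Rh$ and $B_{w,j}h$ for the vectors that make up $y^h$. They are linear in $h$. Put $\Delta=A_L-A_R$ and $\tau_i=2^{-i}\operatorname{tr}(\Pi_i\Delta)$.

**The end levels.** The equation at level 0 gives $|\tau_0|\le C\Lambda/K_0$.

If $h\in\mathcal B_r(L\cdots L)$, then (b) and (c) give $\|z^h_{\rm right}\|_\infty\le C2^{-r/2}$. The second form of (4) then gives $|\langle h,A_Lh\rangle-1|\le C\Lambda2^{-r/2}$. If $h\in\mathcal B_r(R\cdots R)$, the same bound holds for $z^h_{\rm left}$, and the first form gives $|\langle h,A_Rh\rangle|\le C\Lambda2^{-r/2}$. Computing the two traces in these two bases,
$$\tau_r\ge1-C\Lambda2^{-r/2}.$$

**Adjacent levels.** Fix a wire $w$ of level $i$ and color $\gamma$. Let $\xi\in\mathcal B_i(\omega_j)$ and $h=\bar J_w\xi$. We claim that the minimum in (5) is at most $C2^{-i/2}$.

Suppose $j\le k_i$, so that $\omega_j$ uses only the letters $L,\gamma$. There are three kinds of right variables in $z^h$.

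- Those on $w$ itself vanish, by (2).
- Those on wires at least two levels away vanish, because $h\in\mathcal D_i\oplus\mathcal D_{i+1}$.
- All others come from words in the letters $R,\gamma'$ with $\gamma'\ne\gamma$. They are $O(2^{-i/2})$ by (b) and (c).

For $j>k_i$, apply the same argument to the left variables. This proves the claim.

Now let $U,U'$ be consecutive members of the list
$$J_w^\top A_L,\ B_{w,0},\ \dots,\ B_{w,2k_i},\ J_w^\top A_R.$$
In the basis used for the corresponding equality of (3),
$$\operatorname{tr}\big((U-U')\bar J_w\big)=\sum_\xi\langle\xi,(U-U')\bar J_w\xi\rangle.$$
Up to the factor 8, each of these $2^i$ terms is a residual of $y^{\bar J_w\xi}$ in an equation of scale $K_i$. By (5) and the claim, it is $O(\Lambda2^{-i/2}/K_i)$. Summing along the wire gives
$$|\operatorname{tr}(J_w^\top\Delta\bar J_w)|\le C\Lambda(i+1)2^{i/2}/K_i.$$
By (2), the sum of these traces over the four wires of level $i$ equals $2^{i+2}(\tau_i-\tau_{i+1})$. Hence
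$$|\tau_i-\tau_{i+1}|\le C\Lambda(i+1)2^{-i/2}/K_i.$$
Telescoping from $\tau_0$ to $\tau_r$, and using $K_r=1$, proves (1). ∎

### A.2 Proof of Lemma 4.4 (realization by a point set)

Constants in this proof depend on $s$. View $\mu\in\mathbb R^X$ as a signed measure, with norm
$$\|\mu\|_*=\max_a|\mu([0,a])|=\|S^\top\mu\|_\infty.$$
Every box has mass at most $2^d\|\mu\|_*$ in absolute value.

**Step 1: normal form.** Put $m_v=K_v^pz_v$. Multiplying an equation by the largest $K_v^p$ among its variables turns it into a combination of the $m_v$ with bounded integer coefficients. Replace each variable by a bounded number of copies, tied to the first copy by equations of scale $K_v$. Then replace each coefficient $\pm k$ by $k$ distinct copies with coefficient $\pm1$.

A repair of the new system gives a repair of the old one with a constant loss: duplicate the input, repair it, and read the first copies. We may therefore assume
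$$(Hz)_e=K_e^{-p}\sum_v\eta_{ev}m_v,\qquad\eta_{ev}\in\{0,\pm1\},$$
with boundedly many nonzero entries per row and column, and comparable scales at each nonzero entry.

**Step 2: poles.** An *incidence* is a pair $\iota=(e,v)$ with $\eta_{ev}\ne0$. Give it two *poles* $\iota^+$ and $\iota^-$. Number the $g$ incidences of $v$ by $0,\dots,g-1$, and label the poles of the $j$th by
$$\alpha(\iota^+)=j,\qquad\alpha(\iota^-)=j+1\bmod g,\qquad\beta(\iota^\pm)=\pm\eta_{ev}.$$
A pole is determined by $(e,v,\beta)$.

**Step 3: points.** Write $[t]_v=\lfloor K_vt\rfloor/K_v$, and define $[t]_e$ likewise. Map a pole with labels $(e,v,\alpha,\beta)$ to a random point as follows.

For $d=3$, take $\zeta_1,\zeta_2$ independent and uniform on $[0,1)$, and let $\zeta_3=-\zeta_1-\zeta_2\bmod1$. These three variables are pairwise independent. Set
$$x_1=([\zeta_1]_v,v,\alpha),\qquad x_2=([\zeta_2]_v,v,e),\qquad x_3=([\zeta_3]_e,e,\beta).$$

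For $d=2$, take all three variables independent and uniform. Set
$$x_1=([\zeta_1]_v,v,[\zeta_2]_v,\alpha),\qquad x_2=([\zeta_3]_e,e,[\zeta_2]_e,\beta).$$

Order the variables and equations arbitrarily. Order the tuples on each axis lexicographically, and embed them increasingly in $[0,1)$. Let $\rho_\iota^\pm$ be the law of the resulting point, and call its support $X_\iota^\pm$ a *cloud*.

Clouds are disjoint, since a point determines $(e,v,\beta)$. Each has at most $CK_v^p$ points. For $d=3$ this uses that $[\zeta_1]_v$ and $[\zeta_2]_v$ leave only $O(1)$ choices for $[\zeta_3]_e$. The union $X$ of all clouds therefore has the required size.

**Step 4: decoding.** Group the clouds by a common value of $(v,\alpha)$, of $(e,v)$, or of $(e,\beta)$. Each group is the intersection of $X$ with $O(K^{p-1})$ disjoint boxes, where $K$ is any of the scales involved. For $d=3$ these boxes are planes normal to the three axes. For $d=2$ they are, respectively, vertical lines, rectangles that fix the first two entries of both coordinates, and horizontal lines. So each group has mass $O(K^{p-1}\|\mu\|_*)$.

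Define $(\operatorname{Dec}\mu)_v=K_v^{-p}\mu(X_\iota^+)$, where $\iota$ is the first incidence of $v$. Bounding the mass of each point gives $\|\operatorname{Dec}\mu\|_\infty\le C\|\mu\|_*$.

The first two kinds of groups join the poles of $v$ in a cycle of bounded length, alternating between positive and negative poles. Hence, for every incidence $\iota$ of $v$,
$$\mu(X_\iota^\pm)=\pm K_v^p(\operatorname{Dec}\mu)_v+O(K_v^{p-1}\|\mu\|_*).$$
Substituting this into the group with $(e,\beta)=(e,+1)$ gives
$$|(H\operatorname{Dec}\mu)_e|\le C\|\mu\|_*/K_e.\tag{6}$$

**Step 5: encoding.** Put $\operatorname{Enc}z=\sum_{\iota=(e,v)}m_v(\rho_\iota^+-\rho_\iota^-)$, so that $\operatorname{Dec}\operatorname{Enc}=I$. We show that
$$\|\operatorname{Enc}z\|_*\le C\|z\|_\infty\qquad(z\in\ker H).\tag{7}$$

Let $\|z\|_\infty\le1$ and fix a corner that meets $X$. We may take its thresholds $a_j$ to be tuples that occur on the axes. For an incidence, let $\chi_j^\pm(\zeta)$ indicate that coordinate $j$ of the corresponding pole is at most $a_j$. Let $\chi=\chi_2^+=\chi_2^-$ for $d=3$, and $\chi=1$ for $d=2$. The mass of the corner is
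$$\sum_\iota m_v\,\mathbb E\big[(\chi_1^+-\chi_1^-)\,\chi\,\chi_d^+\big]+\sum_\iota m_v\,\mathbb E\big[\chi_1^-\,\chi\,(\chi_d^+-\chi_d^-)\big].\tag{8}$$

In the first sum, $\chi_1^+-\chi_1^-$ vanishes unless $x_1$ agrees with $a_1$ in all entries but the last. This fixes the variable $v$. It also confines $\zeta$ to an event $\mathcal A$ of probability $K_v^{1-p}$, which is the same for all incidences of $v$. On $\mathcal A$ the differences $\chi_1^+-\chi_1^-$ sum to zero, because the positive and negative poles have the same set of labels $\alpha$.

Each remaining factor compares a tuple whose first entry rounds some $\zeta_k$ with a threshold whose first entry is some $t$. Replace that factor by $\mathbf 1[\zeta_k\le t]$. The new factors do not depend on the incidence, so the sum becomes zero. The replacement matters only when $|\zeta_k-t|\le C/K_v$. Each such $\zeta_k$ is independent of $\mathcal A$, so the exceptional part of $\mathcal A$ has probability $O(K_v^{-p})$. There are boundedly many terms and $|m_v|\le K_v^p$. The first sum is therefore $O(1)$.

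In the second sum, $\chi_d^+-\chi_d^-$ vanishes unless $x_d$ agrees with $a_d$ in all entries but the last. This fixes $e$ and an event of probability $K_e^{1-p}$. On that event the difference is either $0$ for all incidences of $e$, or $-\eta_{ev}$ for all of them. Since $\sum_v\eta_{ev}m_v=0$, the same replacement makes this sum zero, again with error $O(1)$. This proves (7).

**Step 6: the repair.** Apply the Hahn–Banach theorem in each coordinate to extend $S^\top\operatorname{Enc}$ from $\ker H$ to a linear map $F$ on all inputs, with $\|F\|_{\infty\to\infty}\le C$. Take $W$ optimal in Proposition 3.2 and set
$$T=\operatorname{Dec}W^\top F.$$
Since $W^\top S^\top=I$, the map $T$ fixes $\ker H$. Moreover,
$$\|W^\top Fz\|_*=\|(WS)^\top Fz\|_\infty\le C\lambda(X)\|z\|_\infty.$$
By Step 4, $T$ is a $C\lambda(X)$-repair. ∎

### A.3 Proof of Theorem 4.1 (worst-case inflation)

For $d=3$, take $\theta=1/2$. The two lemmas give
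$$|X|\le C\sum_{i\le r}(i+1)2^i2^{r-i}\le Cr^22^r,\qquad\lambda(X)\ge c\,2^{r/2}/r^2.$$

For $d=2$, take $\theta=2/5$. Then
$$|X|\le C2^{6r/5}\sum_i(i+1)2^{-i/5},\qquad1\le C\lambda(X)\,2^{-2r/5}\sum_i(i+1)2^{-i/10},$$
and both series converge.

In each case choose the largest $r$ whose size bound is at most $N$. For $d>3$, append zero coordinates, which does not change the subsets cut out by corners.

For the corollary, place rescaled sets $X_k$ with $\lambda(X_k)\to\infty$ in disjoint boxes $B_k$ that converge to a point, and take the closure of their union. Suppose $\mathcal E$ is a bounded linear extension operator for this set. Extending data on $X_k$ by zero and applying $\mathcal E$ gives a linear interpolator on $X_k$. Since $\|u\mathbf 1_{B_k}\|\le2^d$ for every corner $u$, we get $\lambda(X_k)\le2^d\|\mathcal E\|$ for all $k$, a contradiction. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 5.1 (separated sets)

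We extract from an interpolator an operator with large trace, and then bound that trace using separation. All functions in this proof are restricted to $X$.

**An operator with large trace.** Let $M=(\lceil\log_2N\rceil+1)^d$. On each axis, rank the distinct coordinate values of $X$. A *cell* is the subset of $X$ given by one dyadic interval of ranks on each axis, and we count cells with multiplicity. Each cell is cut out by a box, each point lies in $M$ cells, and each corner is a disjoint union of at most $M$ cells.

Splitting the corners output by an optimal $W$ into cells gives linear functionals $\gamma_B$ with
$$g=\sum_B\gamma_B(g)\mathbf 1_B,\qquad\sum_B|\gamma_B(\mathbf 1_R)|\le A:=2^dM\lambda(X)\quad\text{for every box }R.$$
Let $K=2AM$ and $Qg=\sum_{|B|\le K}\gamma_B(g)\mathbf 1_B$. At most $MN/K$ cells have more than $K$ points. Each contributes $\gamma_B(\mathbf 1_B)\le A$ to $\operatorname{tr}(I-Q)$. Therefore
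$$\operatorname{tr}Q\ge N/2,\qquad\|Q\mathbf 1_R\|_1\le\Gamma:=2A^2M\quad\text{for every box }R.\tag{9}$$

**Flattening a point.** Let $m=\lfloor\sqrt{\log_2N}\rfloor$ and $b=2^m$, so that $b^m\le N$. For $1\le i\le m$, let $\mathcal I_i$ be the coarsest uniform $p$-adic partition with mesh at most $\sigma b^i/N$. Let $\mathcal J_i$ be the coarsest uniform $q$-adic partition with mesh at most $b^{1-i}$. The boxes $I\times J\times[0,1)^{d-2}$ with $I\in\mathcal I_i$ and $J\in\mathcal J_i$ have *type $i$*. There are at most $pqN/(\sigma b)$ of them.

Fix $y\in X$, and let $\Sigma_i$ be the slab over the interval of $\mathcal I_i$ that contains $y_1$. These slabs increase with $i$. Starting from $v_0=\mathbf 1_{\{y\}}$, we construct $v_i$ supported in $\Sigma_i$ with $\|v_i\|_\infty\le2^{-i}$.

Each type-$i$ box $R$ contains at most one point of the support of $v_{i-1}$. This is clear for $i=1$. For $i>1$ it follows from separation, since $R\cap\Sigma_{i-1}$ has volume at most $\sigma/N$. Whenever $R$ contains such a point $x$, subtract $\frac12v_{i-1}(x)\mathbf 1_R$. The new values on $R$ are $\pm\frac12v_{i-1}(x)$, and $R\subset\Sigma_i$. This defines $v_i$.

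After $m$ steps we have
$$\mathbf 1_{\{y\}}=v^y+\sum_R\psi_R(y)\mathbf 1_R,\qquad\|v^y\|_\infty\le2^{-m},\quad|\psi_R(y)|\le1,$$
where $R$ ranges over the boxes of all $m$ types.

**Comparing traces.** Singletons are boxes, so (9) bounds the $\ell_1$ norm of each column of $Q$ by $\Gamma$. Thus
$$\frac N2\le\sum_y(Qv^y)(y)+\sum_R\sum_y\psi_R(y)(Q\mathbf 1_R)(y)\le\Gamma N2^{-m}\Big(1+\frac{mpq}\sigma\Big).$$
Since $\Gamma=2\cdot4^dM^3\lambda(X)^2$ and $\log M=o(m)$, the theorem follows. ∎

### B.2 Proof of Theorem 5.2 (Sobol' nets)

Index $X$ by $\mathbb F_2^n$. For each shape $s\in\{0,\dots,n\}^d$, the dyadic boxes with sides $2^{-s_j}$ cut $X$ into the cosets of a subgroup $V_s$. On each axis, every dyadic interval of length $2^{-n}$ contains one point. Scrambling preserves both facts.

Let $\ell=\lceil n^{1-1/d}\rceil$. Allow only shapes whose entries are multiples of $\ell$ or equal to $n$. There are $k\le n^{1/d}+2$ allowed entries. On $X$, every corner is a disjoint union of at most $(k2^\ell)^d$ boxes of allowed shapes.

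Let $E_s$ average over the cosets of $V_s$. These are commuting projections of $\ell_1$ norm 1. Define
$$Q_j=\prod_{s\text{ allowed},\ |V_s|\ge2^j}(I-E_s).$$
Then $Q_0=0$, $Q_{n+1}=I$ and $Q_jQ_{j+1}=Q_j$.

If $s\le s'$ coordinatewise, then $(I-E_s)(I-E_{s'})=I-E_{s'}$. So only the maximal shapes $s(j,1),s(j,2),\dots$ matter in $Q_j$. They form an antichain, so there are at most $t=k^{d-1}$ of them. Telescoping twice gives
$$g=\sum_{j=0}^n(I-Q_j)Q_{j+1}g=\sum_{j=0}^n\sum_iE_{s(j,i)}\prod_{i'<i}\big(I-E_{s(j,i')}\big)Q_{j+1}g.$$

Extend each summand to a field that is constant on the occupied boxes of shape $s(j,i)$ and zero elsewhere. This defines a linear interpolator $\mathcal E$. Each such box contains at least $2^j$ points, so
$$\|\mathcal Eg\|\le2^{d+t}\sum_{j=0}^n2^{-j}\|Q_{j+1}g\|_1.$$

Let $g$ be the indicator of a box of allowed shape. If the box has more than $2^j$ points, then $Q_{j+1}g=0$. Otherwise $\|Q_{j+1}g\|_1\le2^{t+j}$. Therefore
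$$\lambda(X)\le(k2^\ell)^d\,2^d(n+1)4^t=\exp O(n^{1-1/d}).\qquad∎$$

### B.3 Proof of Theorem 5.3 (digit flips)

Put $M=(n+1)^d$. The set $X_0$ is a $(t,n,d)$-net with $t$ depending only on $d$. Flips permute the dyadic intervals of each length, so every flipped copy is such a net too. These nets have discrepancy at most $\kappa2^{-n}$, with $1\le\kappa\le Cn^{d-1}$ (Niederreiter, 1992, Chapter 4). The same bound holds for their disjoint union $X$, which proves the first claim.

Consider the tensor Haar functions $h$ of shapes $s\in\{0,\dots,n\}^d$. The $j$th factor of $h$ is 1 if $s_j=0$. Otherwise it is supported on a dyadic interval of length $2^{1-s_j}$, where it equals $\pm1$ according to digit $s_j$. Let $R_h$ be the support of $h$, and let $\hat f_h=|R_h|^{-1}\int fh$. Then $Pf=\sum_h\hat f_hh$ averages $f$ over dyadic cubes of side $2^{-n}$.

Let $\Delta_s$ be the product, over all $j$ with $s_j>0$, of the operators $f\mapsto\frac12(f-f\circ\varphi_{j,s_j})$. Each of these flips negates $h$, so $\int fh=\int(\Delta_sf)h$. The values of $\Delta_sf$ on $X_0$ use only the values of $f$ on $X$. We may therefore define a linear map $A\pi f=\sum_h\tilde f_hh$ by
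$$\tilde f_h=\frac1{2^n|R_h|}\sum_{x\in X_0}(\Delta_sf)(x)\,h(x)\quad\text{if }|R_h|\ge2^{-n},$$
and $\tilde f_h=0$ otherwise.

Let $u=u_a$ be a corner. For each shape, $(\Delta_su)h$ is nonzero for at most one $h$, because a flip changes a one-dimensional step function only in the dyadic interval containing its jump. Hence at most $M$ Haar functions occur in $A\pi u$ and $Pu$.

For each of them, $(\Delta_su)h$ is a combination of $O(1)$ box indicators with bounded coefficients. Put $w_h=\max(|R_h|,2^{-n})$. The discrepancy bounds and $|\hat u_h|\le1$ give
$$|\tilde u_h-\hat u_h|\le\frac{C\kappa2^{-n}}{w_h},\qquad|X\cap R_h|\le2\kappa Nw_h.$$
It follows that
$$\|A\pi u\|\le CM\kappa,\qquad\sum_{x\in X}|A\pi u(x)-Pu(x)|\le CM^2\kappa^2.$$

Finally, $u-Pu$ is bounded by 1 and supported on $d$ slabs of width $2^{-n}$, which contain at most $2d\kappa M$ samples. Part 3 of Proposition 3.2 now gives $\lambda(X)\le CM^2\kappa^2\le Cn^{4d-2}$. ∎
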